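\documentclass[9pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks
\begin{document}

\title{On the Ice-Wine Problem with Bounded Inputs:
Full Rate and the Symmetry of the Backward Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over the Gaussian Multiple-Access Channel (MAC) with average power
constraints, lattice codes let one user transmit at its single-user
capacity while the receiver decodes a non-integer combination of the
codewords. At high SNR, the other user then gets far more than joint
decoding allows. We ask which property of a channel makes this possible.
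We consider memoryless MACs with compact input alphabets and positive
transition densities, under a continuity and an identifiability
condition. Our converse covers all codes and all functions that reveal
each message given the other. If user 1 meets its cut-set bound,
computing can beat joint decoding only when two letters of user 2 induce
the same backward channel, up to a relabeling of the letters of user 1.
Hence there is no gain at full rate for finite real constellations in
additive noise of positive density, or for Gaussian noise when both
users are peak-limited. We obtain the exact corner point in these cases,
and also for the corresponding symmetric two-way relay channel with
non-adaptive terminals. We further find the exact corner point of a
binary channel that has the symmetry, and we classify the unconstrained
binary-input MACs with positive densities on which both users can have
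full rate.
\end{abstract}

\section{Introduction}

A relay between two terminals need not learn both messages. It is enough
to learn a function that reveals either message to the owner of the
other, and structured codes are well suited to such functions \cite{KM}.
Consider the Gaussian MAC $Y=A+B+Z$ with unit noise variance and average
power $\SNR$ at each user. Recovering the sum of the codewords over this
channel is known as the Ice-Wine problem. Nested lattice codes achieve
$\frac12\log(\frac12+\SNR)$ per user \cite{NG,Wilson,Nam}, whereas the
cut-set bound is $\frac12\log(1+\SNR)$.

Ghasemi-Goojani and Behroozi \cite{GB}, and also Zhu and Gastpar
\cite{ZG}, showed that one of the users can have the full rate. The
receiver of \cite{GB} decodes a combination with the non-integer
coefficient $\alpha=\SNR/(1+\SNR)$ and attains
\begin{equation}
\Big(\tfrac12\log(1+\SNR),\ \tfrac12\log\tfrac{\SNR^2}{1+\SNR}\Big).
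\label{eq:GB}
\end{equation}
With the same first rate, decoding both messages leaves the second user
less than half a bit. The scheme uses signals that imitate Gaussian
inputs. It is natural to ask whether its gain survives with a finite
constellation, a peak constraint or another noise, and what takes the
place of $\alpha$ on other channels.

Achievable computation rates for general MACs are given in \cite{PP,Lim}.
Less is known about converses. Sen, Lim and Kim \cite{Sen} prove one for
random nested coset ensembles. Zhu, Lim and Gastpar \cite{ZLG} treat
arbitrary codes, but with a second receiver that decodes both messages.
In the interference channel, a capacity-achieving code acts on the other
user as memoryless noise does, and this fact determines corner points
\cite{BPS,PW}. There, each receiver wants an individual message. The
point \eqref{eq:GB} shows that this fact alone does not force a computing
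receiver to decode one.

In this paper, we show that the relevant object is the \emph{backward
channel}, that is, the posterior law of $A$ given $Y$ and $B=b$. Assume
compact input alphabets and conditions (C1)--(C3) below, and let user 1
meet its cut-set bound. We prove that, with $o(n)$ side information, the
receiver can confuse two letters $b,b'$ of user 2 in a positive fraction
of the positions only if their backward channels agree up to a relabeling.
No structure is assumed for the codes or the function. For finite real
constellations in noise of positive density, and for the peak-limited
Gaussian MAC, the symmetry never occurs, so joint decoding is optimal at
the corner. The results concern the case in which the cut-set bound of
user 1 is met. We give no explicit bound away from it.

The proof starts from the output statistics of good codes \cite{SV} and
reveals a sparse random set of inputs, as in \cite{Mon}. It compares two
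descriptions of the receiver's posterior. In one, user 1 acts as
memoryless noise. In the other, its codeword is determined by the decoded
function and the second message. The resulting condition resembles the
condition $I(U;S|Y)=0$ for lossless dirty-paper coding \cite{Costa,GP}.

Section~\ref{sec:def} contains the definitions and
Section~\ref{sec:conv} the general converse. Section~\ref{sec:corner}
computes corner points, Section~\ref{sec:twrc} treats the two-way relay
channel, and Section~\ref{sec:end} closes with open questions.

\section{Backward Channels}\label{sec:def}

Logarithms are natural, $h_2$ is the binary entropy, and
$u*v=u(1-v)+v(1-u)$. Bold letters denote sequences of length $n$.
Probability measures on a compact metric space carry the weak topology.
This topology is compact and is metrized by the Wasserstein-1 distance
$\rho$.

\begin{defn}[Channel]
The inputs $A,B$ lie in compact metric spaces $\mathcal A,\mathcal B$. We
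write $X=(A,B)$ and use the maximum metric $d$ on pairs. The channel is
memoryless, with density $w(y|x)$ relative to a $\sigma$-finite measure
$dy$ on a standard Borel space. For a law $p$ on $\mathcal A$, let
\[
Q_{p,b}(y)=\int w(y|a,b)\,p(da).
\]
We assume the following.
\begin{itemize}
\item[(C1)] For every $y$, $w(y|x)$ is positive and continuous in $x$.
\item[(C2)] $\omega(\eta):=\sup_{d(x,x')\le\eta}
D\big(w(\cdot|x)\|w(\cdot|x')\big)\to0$ as $\eta\to0$.
\item[(C3)] For every $b$, the map $p\mapsto Q_{p,b}$ is injective.
\end{itemize}
For finite alphabets, (C2) and the continuity in (C1) are automatic.
\end{defn}

For laws $\mu,\nu$ on $\mathcal A\times\mathcal B$, put
$q_\mu(y)=\int w(y|x)\mu(dx)$ and define the probability measures
\[
\mu^y(dx)\propto w(y|x)\mu(dx),\qquad
\nu^{p,y}(dx)\propto Q_{p,b}(y)\nu(dx).
\]
By (C1), for fixed $y$ these are continuous in $\mu$ and in $(p,\nu)$.
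By Scheff\'e's lemma, $\mu\mapsto q_\mu$ is continuous in $L^1$.

The mutual information $I(X;Y)$ is also continuous in $\mu$. Indeed, draw
a label $K$ from $X$ using a finite continuous partition of unity whose
supports have diameter at most $\eta$. Then $I(K;Y)$ is continuous in
$\mu$, again by Scheff\'e's lemma, and
$0\le I(X;Y)-I(K;Y)\le\omega(\eta)$. Therefore $C_0=\max_\mu I(X;Y)$ is
finite. It also follows that $I(A;Y|B)$ and $I(B;Y)$ are continuous on
product inputs.

\begin{defn}[Forwarding codes]
The messages $W=(W_1,W_2)$ are independent and uniform, with
$H(W_i)=nR_i+o(n)$. The codewords are $\bs A(W_1)$ and $\bs B(W_2)$. User
$i$ may have a continuous cost whose expected average is at most
$P_i+o(1)$. The receiver produces $T$ from $\bs Y$, possibly at random. A
sequence of such codes is a \emph{forwarding code} if
\begin{equation}
H(W_1|T,W_2)+I(T;\bs Y|W)+H(W_2|\bs Y,W_1)=o(n).\label{eq:fwd}
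\end{equation}
User 1 is \emph{tight} if $\sum_jI(A_j;Y_j|B_j)=nR_1+o(n)$.
\end{defn}

Suppose that the receiver reliably decodes a function of $W$ from which
each message can be recovered given the other. We then say that the rate
pair is \emph{achieved by computing}. By Fano's inequality, the decoder's
output satisfies \eqref{eq:fwd}. This covers real sums, modulo sums,
non-integer combinations and nonlinear functions.

\begin{defn}[Backward symmetry]
The backward channel at $b$ is
\[
\pi_p(da|y,b)=\ell_p(y|a,b)\,p(da),\quad
\ell_p(y|a,b)=\frac{w(y|a,b)}{Q_{p,b}(y)}.
\]
We write $x\approx_px'$ if $\ell_p(\cdot|x)$ and $\ell_p(\cdot|x')$ are
proportional almost everywhere. We write $b\sim_pb'$ if every
$a\in\supp p$ has some $a'\in\supp p$ with $(a,b)\approx_p(a',b')$, and
the same holds with $b$ and $b'$ exchanged. The input $p$ is
\emph{asymmetric} if $b\sim_pb'$ implies $b=b'$.
\end{defn}

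By (C1), the relation $\approx_p$ is closed. Suppose that $b\sim_pb'$. By
(C3), the letter $a'=\sigma(a)$ is unique, so $\sigma$ is a homeomorphism
of $\supp p$. Write $\ell_p(\cdot|a,b)=c(a)\ell_p(\cdot|\sigma(a),b')$,
and let $p'$ be the image of $c(a)p(da)$ under $\sigma$. Integrating
against $p$ gives $Q_{p,b'}=Q_{p',b'}$. Hence $p'$ has mass one, and
$p'=p$ by (C3). We conclude that
\begin{equation}
\sigma\text{ carries }\pi_p(\cdot|y,b)\text{ to }\pi_p(\cdot|y,b')
\text{ for a.e.\ }y.\label{eq:relabel}
\end{equation}

\section{The Proposed Converse}\label{sec:conv}

Fix a forwarding code in which user 1 is tight. We will build an estimate
$\bs X'$ of $\bs X$ from $\bs Y$ and $o(n)$ side information, and show
that its errors asymptotically respect $\approx$ and $\sim$.

Let $p_j$ be the law of $A_j$, and let $J$ be an independent uniform
index in $\{1,\dots,n\}$. Since
$H(W_1|\bs Y,W_2)\le H(W_1|T,W_2)=o(n)$, tightness gives
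\begin{align*}
D_n&:=\E D\Big(P_{\bs Y|W_2}\Big\|\prod_jQ_{p_j,B_j}\Big)\\
&=\sum_jI(A_j;Y_j|B_j)-I(W_1;\bs Y|W_2)=o(n).
\end{align*}
Choose $\epsilon=\epsilon_n\to0$, with $\epsilon>0$, such that
\begin{equation}
D_n+H(W_1|T,W_2)+I(T;\bs Y|W)\le\epsilon^4n.\label{eq:eps}
\end{equation}
Partition $\mathcal A$ and $\mathcal B$ into finitely many cells whose
diameters tend to zero so slowly that the number $M$ of product cells
satisfies $\log M\le\epsilon^{-1/2}$. The cells of $B_j$ and $X_j$ are
denoted by $\bar B_j$ and $\bar X_j$. Throughout, $n$ is large.

\textit{Side information}: We draw three random sets of positions,
independent of each other and of everything else. The set $F$ contains
each position independently with probability $\epsilon^3$. The others are
\[
S=\{j:\xi_j<s\},\qquad S'=\{j:\theta_j<s'\},
\]
where the marks $\xi_j,\theta_j$ are i.i.d.\ uniform on $[0,1]$, $s$ is
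uniform on $[0,\epsilon]$, and $s'$ is uniform on $[0,\epsilon^2]$. We
discard the outputs in $F$ and reveal $\bar B_S$ and $\bar X_{S'}$.

Draw an independent sample from the conditional law of $W$ given
\[
(F,S,S',T,Y_{F^c},\bar B_S,\bar X_{S'}),
\]
and let $\bs X'=(\bs A',\bs B')$ be its pair of codewords. As $T$ is
produced from $\bs Y$,
\begin{equation}
I(W;\bs X'|\bs Y)\le\E(|S|+|S'|)\log M\le n\sqrt\epsilon.\label{eq:side}
\end{equation}
For each position, define
\begin{align*}
V_j&=(F\setminus j,\ S\setminus j,\ S'\setminus j,\
Y_{F^c\setminus j},\ \bar B_{S\setminus j}),\\
U_j&=(V_j,\ T,\ \bar X_{S'\setminus j}).
\end{align*}
Let $\lambda_j$ be the law of $X_j$ given $V_j$, and let $\mu_j$ be its
law given $U_j$.

\textit{The law of one output}: Divergence from a product measure is
superadditive. Together with the chain rule, this gives, for fixed $F$,
\[
D_n\ge\sum_{j\in F}\E D(P_{Y_j|Y_{F^c},W_2}\|Q_{p_j,B_j}).
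\]
The event $j\in F$ has probability $\epsilon^3$ and is independent of
$F\setminus j$. Averaging over $F$, and using \eqref{eq:eps} and
convexity, we get
\begin{equation}
\frac1n\sum_j\E D(P_{Y_j|V_j,B_j}\|Q_{p_j,B_j})\le\epsilon.\label{eq:a}
\end{equation}
The same argument applies to
$I(T;\bs Y|W)=\E D(P_{\bs Y|T,W}\|\prod_jw(\cdot|X_j))$ and gives
\begin{equation}
\frac1n\sum_j\E D\big(P_{Y_j|U_j,X_j}\|w(\cdot|X_j)\big)\le\epsilon.
\label{eq:b}
\end{equation}

\textit{What $T$ says about user 2}: For fixed $F$ and $S'$, we have
\begin{equation}
I(W;T|Y_{F^c})\le I(W;Y_F|Y_{F^c})\le C_0|F|,\label{eq:TF}
\end{equation}
and therefore
\[
I(\bar{\bs B};T,\bar X_{S'}|Y_{F^c})\le C_0|F|+|S'|\log M.
\]
Expand the left side by the chain rule in the order of increasing $\xi_j$
and average over the marks. With $S_u=\{i:\xi_i<u\}$, it becomes
\[
\int_0^1\sum_j\E\,
I(\bar B_j;T,\bar X_{S'}|Y_{F^c},\bar B_{S_u\setminus j})\,du.
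\]
Keep only $u\le\epsilon$ and the terms with $j\notin F\cup S'$. This
event has probability at least $1/2$ given the sets with $j$ removed.
Averaging over $F$ and $S'$ yields
\begin{equation}
\frac1n\sum_jI(\bar B_j;U_j|V_j,Y_j)
\le\frac2\epsilon(C_0\epsilon^3+\epsilon^2\log M)\to0.\label{eq:c}
\end{equation}

\textit{A second description of the posterior}: For fixed $F$, define a
conditional law of $W$ by
\[
\Pi(w_1,w_2|t,y_{F^c})\propto P(w_2)P(w_1|t,w_2)
\prod_{i\notin F}Q_{p_i,B_i(w_2)}(y_i),
\]
with any version of $P(w_1|t,w_2)$. Its $W_2$-marginal is the posterior
obtained by treating user 1 as memoryless noise, and does not involve
$t$. By the chain rule,
\begin{align*}
\E D(P_{W|T,Y_{F^c}}\|\Pi)
={}&I(W_2;T|Y_{F^c})+I(W_1;Y_{F^c}|T,W_2)\\
&+\E D(P_{W_2|Y_{F^c}}\|\Pi_{W_2}).
\end{align*}
The three terms are at most $C_0|F|$, $H(W_1|T,W_2)$ and $D_n$,
respectively, where the first bound is \eqref{eq:TF}. The total is thus
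at most $C_0|F|+\epsilon^4n$.

Now expand this divergence by revealing first $\bar B_S$ and then the
$\bar X_j$ in the order of increasing $\theta_j$. Let $j\notin F\cup S$.
The output $Y_j$ enters $\Pi$ only through the factor $Q_{p_j,B_j}(Y_j)$.
Hence the $\Pi$-law of $X_j$ given $\bar B_S$ and
$\bar X_{S'\setminus j}$ is $\nu_j^{p_j,Y_j}$, where $\nu_j$ is the same
conditional law with that factor omitted. In particular, $\nu_j$ is a
function of $U_j$. Keeping only $\theta_j\le\epsilon^2$ and
$j\notin F\cup S$, we get as before
\begin{equation}
\frac1n\sum_j\E D\big(P_{\bar X_j|U_j,Y_j}\big\|\bar\nu_j^{p_j,Y_j}\big)
\le\frac{2(C_0\epsilon^3+\epsilon^4)}{\epsilon^2}\to0,\label{eq:d}
\end{equation}
where the bar denotes the induced law on cells.

\textit{Passing to the limit}: By \eqref{eq:b} and Pinsker's inequality,
we may proceed, at an average cost $o(1)$ in total variation, as if $Y_j$
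had density $q_{\mu_j}$ given $U_j$, and $X_j$ had law $\mu_j^{Y_j}$
given $(U_j,Y_j)$. The law of $X_j$ given $(V_j,Y_j)$ is exactly
$\lambda_j^{Y_j}$. Also, two laws whose cell probabilities are close in
total variation are close in $\rho$.

It follows from \eqref{eq:d}, \eqref{eq:c} and \eqref{eq:a},
respectively, that the following functionals have vanishing expectation
at $(p_J,\lambda_J,\mu_J,\nu_J)$:
\begin{align*}
\Phi_1&=\int\rho(\mu^y,\nu^{p,y})\,q_\mu(y)\,dy,\\
\Phi_2&=\int\rho\big((\mu^y)_B,(\lambda^y)_B\big)\,q_\mu(y)\,dy,\\
\Phi_3^g&=\int\Big|\int g(b)\big(w(y|a,b)-Q_{p,b}(y)\big)
\lambda(da,db)\Big|\,dy.
\end{align*}
Here the subscript $B$ denotes a marginal, and $g$ runs through a
countable dense set of continuous functions on $\mathcal B$. These
functionals are bounded and continuous, by (C1), Scheff\'e's lemma and
dominated convergence.

By compactness, every subsequence has a further subsequence along which
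$(p_J,\lambda_J,\mu_J,\nu_J,X_J,X'_J)$ converges in distribution, say to
$(p,\lambda,\mu,\nu,X,X')$. Almost surely, all the functionals vanish at
this limit. The identity $\E[\mu_j|V_j]=\lambda_j$ passes to the limit as
\begin{equation}
\E[\mu\,|\,p,\lambda]=\lambda.\label{eq:mart}
\end{equation}
If $j\notin F\cup S\cup S'$, an event of probability $1-o(1)$, then $X_j$
and $X'_j$ are independent samples from $P_{X_j|U_j,Y_j}$. The measure
$\int\mu^y\otimes\mu^y\,q_\mu(y)\,dy$ is continuous in $\mu$, so it is
the conditional law of $(X,X')$ in the limit. In particular,
$X,X'\in\supp\mu$ almost surely.

\textit{Finding the symmetry}: We use the three functionals in turn.

First, $\Phi_1=0$ means that $\mu^y=\nu^{p,y}$ for almost every $y$. For
such a $y$, the function $\ell_p(y|\cdot)$ is $\mu$-a.e.\ a constant
multiple of $d\nu/d\mu$. For two such outputs $y,y_0$, the ratio
$\ell_p(y|x)/\ell_p(y_0|x)$ is therefore constant $\mu$-a.e., and by
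continuity it is constant on $\supp\mu$. Thus
\begin{equation}
x\approx_px'\quad\text{for all }x,x'\in\supp\mu.\label{eq:one}
\end{equation}

Second, let $\beta=\lambda_B$. As every $\Phi_3^g$ vanishes, the input
$\lambda(da|b)$ produces the output $Q_{p,b}$ for $\beta$-a.e.\ $b$. By
(C3), $\lambda=p\otimes\beta$. Then \eqref{eq:mart} gives
$\supp\mu\subseteq\supp p\times\supp\beta$ almost surely.

Third, $\Phi_2=0$ and the positivity of $w$ give $\supp\mu_B=\supp\beta$.
By compactness, $\supp\mu$ projects onto the whole of $\supp\beta$.

Condition on $(p,\lambda)$. Let $\Gamma$ be the set of
$x\in\supp p\times\supp\beta$ such that every $b'\in\supp\beta$ has some
$a'\in\supp p$ with $x\approx_p(a',b')$. This set is closed. The three
conclusions above show that $\supp\mu\subseteq\Gamma$ almost surely. By
\eqref{eq:mart}, $(p\otimes\beta)(\Gamma)=1$, so $\Gamma$ is all of
$\supp p\times\supp\beta$. Therefore $b\sim_pb'$ for all
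$b,b'\in\supp\beta$. In particular $B\sim_pB'$, and $X\approx_pX'$ by
\eqref{eq:one}.

\textit{Decoding both messages}: Suppose now that $p$ is almost surely
asymmetric in every such limit. Then, for each $\eta>0$, the
probabilities $e_j=\Pr\{d(B_j,B'_j)>\eta\}$ have average $o(1)$. Send
$\bs B$ again, together with a fresh message $\tilde W_1$ and its codeword
$\tilde{\bs A}$, and call the output $\tilde{\bs Y}$. Then
\begin{align*}
H(W_2|\bs B')&\le H(W_2|\tilde{\bs Y},\tilde W_1)
+\sum_jI(B_j;\tilde Y_j|\tilde A_j,B'_j)\\
&\le o(n)+\sum_j\big(h_2(e_j)+C_0e_j+\omega(\eta)\big).
\end{align*}
The second step uses \eqref{eq:fwd} and conditions on whether
$d(B_j,B_j')>\eta$. Letting $n\to\infty$ and then $\eta\to0$ gives
$H(W_2|\bs B')=o(n)$. By \eqref{eq:side}, $H(W_2|\bs Y)=o(n)$, and hence
$H(W|\bs Y)=o(n)$. This establishes our main result.

\begin{thm}\label{thm:main}
Consider a MAC with compact input alphabets that satisfies (C1)--(C3),
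and a forwarding code in which user 1 is tight. There is an estimate
$\bs X'$ with $I(W;\bs X'|\bs Y)=o(n)$ such that every subsequential
limit in distribution $(p,X,X')$ of $(p_J,X_J,X'_J)$ satisfies, almost
surely,
\[
(A,B)\approx_p(A',B')\qquad\text{and}\qquad B\sim_pB'.
\]
If $p$ is almost surely asymmetric in every such limit, then
$H(W_1,W_2|\bs Y)=o(n)$, and consequently
\begin{equation}
nR_2\le\sum_jI(B_j;Y_j)+o(n).\label{eq:R2}
\end{equation}
\end{thm}

\begin{rem}
Positivity cannot be dropped. On the noiseless channel $Y=A+B$ with inputs
in $\{0,1\}$, both users can send one bit with $T=\bs Y$, although the
receiver cannot decode both messages.
\end{rem}

\section{Corner Points}\label{sec:corner}

Call the channel \emph{balanced} if $I(A;Y|B=b)$, with $A\sim p$, is a
function $I(p)$ that does not depend on $b$. This holds whenever $B$ only
translates the output. Let $C_1$ be the maximum of $I(p)$ under the cost
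constraint of user 1. Let $R_2^*$ be the supremum of $R_2$ over forwarding
codes with $R_1=C_1$.

For a random input law $p$, we have
\[
I(\E p)-\E I(p)=\E D(Q_{p,b}\|Q_{\E p,b}).
\]
By (C3), this vanishes only if $p$ is deterministic. Hence the maximizer
$p^*$ is unique. A code with $R_1=C_1$ satisfies
\[
C_1-o(1)\le\E I(p_J)\le I(\E p_J)\le C_1+o(1).
\]
So user 1 is tight, and $p_J\to p^*$ in probability. If $p^*$ is
asymmetric, then \eqref{eq:R2}, continuity and concavity give the upper
bound in
\begin{equation}
R_2^*=\max_r\,I(B;Y),\qquad(A,B)\sim p^*\otimes r,\label{eq:corner}
\end{equation}
where $r$ meets the cost constraint of user 2. Successive decoding of
both messages gives the lower bound.

\begin{thm}\label{thm:add}
Let $Y=A+B+Z$ with real inputs and $C_1>0$. Assume that either
\begin{itemize}
\item[(a)] $\mathcal A,\mathcal B$ are finite and $Z$ has an everywhere
positive density, or
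\item[(b)] $\mathcal A,\mathcal B$ are compact and $Z$ is Gaussian.
\end{itemize}
Then $R_2^*$ equals the joint-decoding value \eqref{eq:corner}.
\end{thm}

\begin{IEEEproof}
The channel is balanced and satisfies (C1) and (C2). If two laws on
$\mathcal A$ give the same output, their characteristic functions agree
near zero. These functions are entire, so (C3) holds. Since $C_1>0$,
$\supp p^*$ has at least two points. It remains to show that $p^*$ is
asymmetric. Suppose that $b\sim_{p^*}b'$ with $b\ne b'$.

(a) Let $f$ be the noise density, and let $\pi(a|y)$ be the posterior of
$A$ given $A+Z=y$. By \eqref{eq:relabel},
$\pi(a|y-b)=\pi(\sigma(a)|y-b')$ a.e. If the permutation $\sigma$ has
order $m$, then each $\pi(a|\cdot)$ has period $v=m(b'-b)$. Let $u\ne0$
be the difference of two points of $\supp p^*$. The ratio of their
posteriors shows that $f(y+u)/f(y)$ has period $v$. Hence so does
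$f(y+ku)/f(y)$, and for all integers $k,l$,
\[
f(y)f(y+ku+lv)=f(y+ku)f(y+lv)\quad\text{a.e.}
\]
Put $\Psi(t)=\int\sqrt{f(y)f(y+t)}\,dy$. Taking square roots and
integrating gives
\[
\Psi(ku+lv)=\Psi(ku-lv).
\]
As the autocorrelation of a positive $L^2$ function, $\Psi$ is
continuous and positive and vanishes at infinity. Let $k\to\infty$ and
choose $l$ with $|ku+lv|\le|v|$. The left side stays away from zero and
the right side tends to zero, a contradiction.

(b) Scale the noise to unit variance and put
$\psi(y)=\log\int e^{ay-a^2/2}p^*(da)$. Then
$\log\ell_{p^*}(y|a,b)=a(y-b)-a^2/2-\psi(y-b)$. Thus
$(a,b)\approx_{p^*}(a',b')$ means that
\begin{equation}
\psi'(y-b)-\psi'(y-b')=a-a'\quad\text{for all }y.\label{eq:psi}
\end{equation}
The posterior mean $\psi'$ is bounded and strictly increasing. The left
side is therefore nonzero and tends to zero as $y\to\infty$, so it is not
constant.
\end{IEEEproof}

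\begin{rem}
Equation \eqref{eq:psi} shows where the coefficient of \cite{GB} comes
from. For an unbounded Gaussian input, $\psi'(y)=\alpha y$, and
\eqref{eq:psi} becomes $a+\alpha b=a'+\alpha b'$. That input is outside
Theorem~\ref{thm:main}, but it has the symmetry, and any peak constraint
destroys it. With average power $\SNR$ and a common peak constraint,
Theorem~\ref{thm:add} gives $R_2^*\le\frac12\log(1+2\SNR)-C_1$. As the
peak tends to infinity, this bound tends to
$\frac12\log\frac{1+2\SNR}{1+\SNR}$, which is below half a bit. The second
rate in \eqref{eq:GB}, in contrast, is unbounded in $\SNR$.
\end{rem}

\begin{rem}
Linearity of the forward channel is not enough. Let $Y=A\oplus B\oplus Z$
with $Z\sim\mathrm{Bern}(z)$, $0<z<\frac12$, and limit the average weight
of user 1 to $P\in(0,\frac12)$. The crossover probabilities of the
backward channel are $Pz/(1-P*z)$ and $(1-P)z/(P*z)$. They differ, so
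$p^*$ is asymmetric and $R_2^*=\log2-h_2(P*z)$. This tends to zero as
$P\uparrow\frac12$. At $P=\frac12$, linear codes achieve $\log2-h_2(z)$.
\end{rem}

Linearity of the forward channel is not necessary either. To show this,
we use the following known result \cite[Theorem 1]{Lim}; see also
\cite{PP}. For independent binary inputs $A,B$, nested linear codes with
typical codewords achieve, by computing $\bs A\oplus\bs B$, all rates with
\begin{equation}
R_1<H(A)-H(A\oplus B|Y),\quad R_2<H(B)-H(A\oplus B|Y).\label{eq:lin}
\end{equation}

Fix $\gamma,\tau\in(0,\frac12)$. Let $G\sim\mathrm{Bern}(\gamma)$ and
$N\sim\mathrm{Bern}(\tau)$ be independent, and let $k(\cdot|a)$ be the law
of $G$ given $G\oplus N=a$. Define a MAC by passing $A$ through $k$ to get
$G$ and setting $Y=B\oplus G$. Its output law is not a function of
$A\oplus B$. Following \cite{GRV}, give user 1 the cost
$D(k(\cdot|a)\|\mathrm{Bern}(\gamma))$, with budget
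$h_2(\gamma*\tau)-h_2(\tau)$. The expected cost bounds $I(p)$, with
equality at $\mathrm{Bern}(\gamma*\tau)$. Hence this input is $p^*$, and
$C_1$ equals the budget. User 2 has no cost constraint.

\begin{thm}\label{thm:back}
For this channel, $R_2^*=\log2-h_2(\min\{\gamma,\tau\})$, whereas joint
decoding gives $\log2-h_2(\gamma)$.
\end{thm}

\begin{IEEEproof}
Under $p^*$, we have $A\oplus B=Y\oplus N$ with $N$ independent of
$(B,Y)$. With uniform $B$, \eqref{eq:lin} achieves
$(C_1,\log2-h_2(\tau))$, and the joint-decoding corner is
$(C_1,\log2-h_2(\gamma))$.

For the converse, note that the channel is balanced and satisfies
(C1)--(C3). Also, $(a,b)\approx_{p^*}(a',b')$ exactly when
$a\oplus b=a'\oplus b'$. Theorem~\ref{thm:main} and Fano's inequality,
applied to each symbol, give $H(\bs L|\bs Y)=o(n)$ for
$\bs L=\bs A\oplus\bs B$. Moreover,
$H(W_1|\bs G)=H(W_1|\bs Y,W_2)=o(n)$.

Suppose that $\tau\ge\gamma$. In the single-letter model, write
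$N=N'\oplus K$ with $G,N',K$ independent and
$N'\sim\mathrm{Bern}(\gamma)$. Then $(A,N')$ has the law of $(A,G)$, and
$A-N-N'$ is a Markov chain. So $k$ is a degraded version of the channel
from $A$ to $N=L\oplus Y$. It follows that $H(W_1|\bs L,\bs Y)=o(n)$, and
then $H(W|\bs Y)=o(n)$. This gives $R_2\le\log2-h_2(\gamma)$.

Suppose that $\tau<\gamma$. Write $G=N'\oplus K$ with $N,N',K$ independent
and $N'\sim\mathrm{Bern}(\tau)$. At each position, draw $N'_j$ from its
conditional law given $G_j$, and give the receiver $O_j=B_j\oplus N'_j$.
In the single-letter model, $(A,L\oplus O)=(A,N\oplus K)$ has the law of
$(A,G)$. So the channel from $A$ to $L\oplus O$ is $k$, and
$H(W|\bs Y,\bs O)=o(n)$. Since $p_J\to p^*$,
\begin{align*}
C_1+R_2&\le\max_rI(A,B;Y,O)\\
&=I(A;N',K)+\max_rI(B;O)\\
&=C_1+\log2-h_2(\tau).
\end{align*}
\end{IEEEproof}

For binary inputs, we can also decide when \emph{both} users can have the
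full rate.

\begin{thm}\label{thm:bin}
Consider a binary-input MAC with positive densities and no cost
constraints. Let $C_1=\max I(A;Y|B)$ and $C_2=\max I(B;Y|A)$, over product
inputs, both be positive. Then $(C_1,C_2)$ is achieved by computing if and
only if
\begin{itemize}
\item[(i)] it lies in the capacity region of the MAC, or
\item[(ii)] the output law depends only on $A\oplus B$, and the uniform
input achieves the capacity of the channel from $A\oplus B$ to $Y$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
Sufficiency follows from joint decoding in case (i), and from
\eqref{eq:lin}, after quantizing the output, in case (ii).

Conversely, let $(p,r)$ be a limit of the pair of input laws at position
$J$. Almost surely, $p\otimes r$ attains both maxima. Since they are
positive, $p$ and $r$ have full support. So $p$ achieves $C_1$ for both
values of $b$, and $r$ achieves $C_2$ for both values of $a$. Hence (C3)
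holds for both users, $p$ and $r$ are uniquely determined, and both users
are tight.

Assume that (i) fails. By the usual MAC converse, $H(W|\bs Y)$ is not
$o(n)$. Theorem~\ref{thm:main} then gives $0\sim_p1$. If $\sigma$ in
\eqref{eq:relabel} were the identity, then $I(A;B|Y)=0$ under
$p\otimes r$. This would give $I(A,B;Y)=C_1+C_2$, which implies (i). So
$\sigma$ is the swap. With $w_{ab}=w(\cdot|a,b)$, this says that
\[
w_{00}/w_{11}\ \propto\ Q_{p,0}/Q_{p,1}\ \propto\ w_{10}/w_{01}.
\]
Exchanging the users gives $w_{00}/w_{11}\propto w_{01}/w_{10}$. Both
ratios are therefore constant, so $w_{00}=w_{11}$ and $w_{01}=w_{10}$.
Finally, both $p$ and its flip achieve the capacity of the channel from
$A\oplus B$ to $Y$. By uniqueness, $p$ is uniform.
\end{IEEEproof}

\section{The Two-Way Relay Channel}\label{sec:twrc}

The converse also applies to a relay that is not required to decode
anything. Consider a full-duplex two-way relay channel with no direct
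link. The relay receives $Y=A+B+Z$. Each terminal receives the relay's
input plus independent noise with the law of $Z$. All three nodes have the
same input alphabet and cost constraint. The terminals are non-adaptive,
meaning that each codeword depends only on its own message. The relay may
use any strategy.

\begin{thm}
For this network, under the assumptions of Theorem~\ref{thm:add}, the
largest $R_2$ such that $(C_1,R_2)$ is achievable is given by
\eqref{eq:corner}. It is attained by decode-and-forward.
\end{thm}

\begin{IEEEproof}
Let $T$ be the sequence received by terminal 2. It is produced from
$\bs Y$ through a link of capacity $C_1$, so $I(T;\bs Y)\le nC_1+o(n)$.
Fano's inequality gives $H(W_1|T,W_2)=o(n)$, and hence
$I(T;W)\ge nC_1-o(n)$. Therefore
\[
I(T;\bs Y|W)=I(T;\bs Y)-I(T;W)=o(n).
\]
Decoding at terminal 1 gives $H(W_2|\bs Y,W_1)=o(n)$. So \eqref{eq:fwd}
holds, and Theorem~\ref{thm:add} applies.

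For achievability, note that $R_2^*\le C_1$, because the users have the
same constraints. The relay decodes both messages. In the next block, it
broadcasts their modulo sum at a rate approaching $C_1$.
\end{IEEEproof}

As an example, take BPSK inputs $\pm\sqrt{\SNR}$ and unit Gaussian noise.
Then $R_2^*=h(A+B+Z)-h(A+Z)$, with $A,B$ independent and uniform. As
$\SNR\to\infty$, this tends to half a bit, while the cut-set bound on
$R_2$ tends to one bit.

\section{Conclusion}\label{sec:end}

For MACs with compact input alphabets that satisfy (C1)--(C3), computing
can beat joint decoding while one user meets its cut-set bound only if the
backward channel has a symmetry. The Gaussian input has this symmetry, and
the non-integer combination of \cite{GB} is its invariant. Finite real
constellations in noise of positive density do not have it, and neither do
peak-limited inputs in Gaussian noise. Theorem~\ref{thm:back} shows that
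the symmetry can produce a gain but need not. It remains open to find the
corner point of a general channel with the symmetry, and to bound
explicitly the loss of user 1 when $R_2$ exceeds $R_2^*$.

\end{document}
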